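\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}

\theoremstyle{plain}
\newtheorem{fact}{Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{note}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mbs}[1]{\boldsymbol{#1}}
\newcommand{\what}[1]{\widehat{#1}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\A}{\mbf{A}}
\newcommand{\F}{\mbf{F}}
\newcommand{\Hm}{\mbf{H}}
\newcommand{\I}{\mbf{I}}
\newcommand{\K}{\mbf{K}}
\newcommand{\M}{\mbf{M}}
\newcommand{\Q}{\mbf{Q}}
\newcommand{\f}{\mbf{f}}
\newcommand{\h}{\mbf{h}}
\newcommand{\uu}{\mbf{u}}
\newcommand{\vv}{\mbf{v}}
\newcommand{\w}{\mbf{w}}
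\newcommand{\x}{\mbf{x}}
\newcommand{\y}{\mbf{y}}
\newcommand{\z}{\mbf{z}}
\newcommand{\ps}{\mbs{\psi}}
\newcommand{\Ps}{\mbs{\Psi}}
\newcommand{\noteend}{$\Diamond$}

\begin{document}

\title{\textbf{Online Prediction at Nearly the Oracle Risk\\
for Arbitrary Input Sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential prediction of a Gaussian process whose covariance
is an unknown nonnegative combination of $q$ given rank-one kernels.
We construct an online predictor whose cumulative excess risk over $n$
samples is, at any fixed noise level, within a factor $(n+q)^{o(1)}$ of
that of the optimal predictor which knows the combination. The
guarantee holds for every set of bounded features and every input
sequence. The inputs need not be random, well conditioned or known in
advance. If only $k$ features are active, the cumulative excess risk is
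$k(n+q)^{o(1)}$. This remains true for arbitrary $k$-sparse weights
after a small random relative perturbation. Earlier polynomial-time
guarantees for arbitrary inputs grow as $\sqrt n$ or as $q\log n$. Up
to logarithmic factors, the predictor needs $q^2$ operations per sample
and stores $q^2$ numbers.
\end{abstract}

\section{Introduction}

In many prediction problems the data
$$(\x_1,y_1),\;(\x_2,y_2),\;\dots,\;(\x_n,y_n)$$
arrive in an order that the user does not control. A time series is
observed from left to right, and a satellite follows its orbit. Each
output $y_t$ must then be predicted at an input $\x_t$ that may be
unlike all earlier ones.

A flexible model for such data assigns a separate variance $\theta_j$
to each of $q$ features $\psi_j(\x)$, as in automatic relevance
determination \cite{Tipping}. If the variances are known, the best
predictor is the kriging predictor, a linear combiner (\textsc{Lc}) of
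past outputs. Zachariah, Stoica and Sch\"on \cite{ZSS} considered how
to learn the variances from streaming data. They regarded an online
search for the risk-minimizing variances as intractable, and replaced
it by a convex covariance fit. This gives the \textsc{Spice} predictor,
a weighted square-root \textsc{Lasso}, for which they proved a
conditional in-sample bound of order $n^{-1/2}$.

In this paper we return to the target that was set aside in \cite{ZSS}.
We show that the risk of the best \textsc{Lc} predictor can be attained
online, up to a subpolynomial factor. The proposed predictor
\begin{itemize}
\item does not know the variances, or how many of them are nonzero,
\item makes no assumption on the correlations between features,
\item has a one-step-ahead guarantee on every input sequence,
\item has the runtime and memory of \textsc{Spice}, up to logarithmic
factors.
\end{itemize}

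The third attribute is the main difficulty. An estimator that fits the
first $t$ samples well can still fail on sample $t+1$, and can do so for
every $t$. More generally, efficient offline learning does not imply
efficient online learning if one-way functions exist \cite{Blum}. Our
analysis relies on the weights of the features being random. That
randomness is used up when the learner reacts to the outputs, and an
online learner reacts $n$ times. We therefore arrange the computation
as a short cascade of causal filters, each of which is steered only by
the levels before it. The loss of randomness then compounds over the
levels and not over time.

Section~\ref{sec:problem} states the problem and reviews earlier work.
Section~\ref{sec:lc} describes the oracle. Section~\ref{sec:online}
defines the predictor and states its properties, which are proved in
the appendices.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, and
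$\|\uu\|_t^2=\sum_{i\le t}u_i^2$. Features are indexed by $j$ and time
by $t$. The symbols $\lesssim$ and $\mathcal O(\cdot)$ hide absolute
constants.

\section{Learning problem}
\label{sec:problem}

The features are known and satisfy $|\psi_j(\x)|\le1$. The inputs
$\x_1,\dots,\x_n$ are arbitrary but fixed, and are revealed one at a
time. Let $\Ps$ be the $n\times q$ matrix with entries $\psi_j(\x_t)$
and columns $\ps_j$. The outputs are
\begin{equation}
\y=\f+\mbs\varepsilon,\qquad \f=\Ps\w,\qquad
\mbs\varepsilon\sim\mathcal N(\mbf0,\theta_0\I),
\end{equation}
where the noise is independent of $\w$ and $\theta_0\in(0,1]$ is known.
Remark~\ref{rem:ext} treats an unknown $\theta_0$ and an unknown
constant mean. We consider two models for the weights.

\begin{enumerate}[1)]
\item \emph{Gaussian model.} The weights $w_j\sim\mathcal N(0,\theta_j)$
are independent, with $0\le\theta_j\le1$ and $\Var[f_t]\le1$ for all
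$t$. The covariance of $\f$ then has the form used in \cite{ZSS},
$$\K=\sum_{j=1}^q\theta_j\ps_j\ps_j^\top .$$

\item \emph{Sparse model.} The weights vanish outside a fixed set of $k$
indices, and $|f_t|\le1$. For each $j$ in that set there is a constant
$\beta_j\in(0,1]$ such that $|w_j|\le\beta_j$ and the conditional
density of $w_j$, given the other weights, is at most $\kappa/\beta_j$.
\end{enumerate}

The second model prescribes no distributional form. Subject to the
normalization, it contains any $k$-sparse vector whose entries have
been multiplied by independent uniform factors in
$[1-\kappa^{-1},1+\kappa^{-1}]$, for $\kappa\ge1$. In both models the
parameters are unknown, and the inputs may be chosen with full
knowledge of them.

An online predictor computes $\what y_t$ from $\x_1,\dots,\x_t$ and
$y_1,\dots,y_{t-1}$, possibly using randomization. We measure it by its
cumulative excess risk, or \emph{regret},
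\begin{equation}
\risk_n\triangleq\sum_{t=1}^n\E\bigl[|y_t-\what y_t|^2-\theta_0\bigr]
=\sum_{t=1}^n\E|f_t-\what y_t|^2 .
\end{equation}

Two kinds of efficient methods apply to arbitrary inputs. Online ridge
regression has regret of order $q\log n$ \cite{Vovk}, which is
uninformative when $q\ge n$. Methods of the $\ell_1$ type have regret of
order $\|\w\|_1\sqrt{n\log q}$ \cite{GerYu}. Regret of order
$k\log(nq)$ is attained by exponential weighting with a sparsity prior
\cite{Ger}, but no polynomial-time implementation of it is known. The
log-determinant bounds for Gaussian process prediction \cite{SKF}
presuppose a given kernel. Efficient streaming methods with fast rates
impose irrepresentability or restricted strong convexity on the inputs
\cite{SWL,YYZS}.

Offline results indicate why the problem is difficult. Convex separable
penalties, including the square-root \textsc{Lasso} at any tuning,
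cannot improve on the rate $n^{-1/2}$ for some designs \cite{ZWJ}.
Finding a sparse fit is hard for worst-case weights \cite{FKT}. The
closest positive result that we know of is that of Chandrasekaran, Meka
and Stavropoulos \cite{CMS}. It allows an arbitrary design, but it is
offline, requires a uniformly random support, and has error of order
$n^{-1/2}$.

\section{Linear combiner predictor}
\label{sec:lc}

In the Gaussian model, the regret is minimized by
$\what y_t^{\,\star}=\E[f_t\,|\,y_1,\dots,y_{t-1}]$. This is the
\textsc{Lc} predictor evaluated at the true variances. We call it the
oracle and denote its regret by $\risk_n^\star$. Define the effective
dimension
\begin{equation}
\boxed{d\triangleq\tr\{\K(\K+\I)^{-1}\}=\sum_{j=1}^q\theta_j\lambda_j,}
\qquad \lambda_j\triangleq\ps_j^\top(\K+\I)^{-1}\ps_j .
\end{equation}
The numbers $1/\lambda_j$ form the Capon spectrum of $\K+\I$
\cite{Capon}. Since $\K+\I\succeq\theta_j\ps_j\ps_j^\top$, we have
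$\theta_j\lambda_j\le1$.

\begin{fact}\label{res:oracle}
The oracle satisfies $\risk_n^\star\ge\theta_0d$. Moreover,
$d\le\sum_j\min\{1,n\theta_j\}$.
\end{fact}

\begin{proof}
Let $V_t=\Var[f_t\,|\,y_1,\dots,y_{t-1}]$. The determinant of
$\K+\theta_0\I$ is the product of the innovation variances
$V_t+\theta_0$. Hence
$$\risk_n^\star/\theta_0=\sum_tV_t/\theta_0
\ge\ln\det(\I+\K/\theta_0)\ge\ln\det(\I+\K)\ge d .$$
The second claim follows from $\theta_j\lambda_j\le1$ and
$\lambda_j\le\|\ps_j\|^2\le n$.
\end{proof}

\begin{note}
\textsc{Spice} can have linear regret when $\risk_n^\star=0$, even if it
is computed exactly. Take $\f=\mbf0$ and $\theta_0=1$, and let $\ps_j$
be the indicator of the times $\{2j-1,2j\}$. At time $t=2j-1$,
\textsc{Spice} minimizes
$\|\y-\Ps\w\|_t+t^{-1/2}\sum_i\|\ps_i\|_t|w_i|$. Optimality in $w_j$,
followed by a comparison with $\w=\mbf0$, gives
$$|y_t-\what w_j|\le\|\y-\Ps\what\w\|_t/\sqrt t\le\|\y\|_t/\sqrt t .$$
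The right-hand side tends to one. The next prediction is $\what w_j$, so
its mean square stays bounded away from zero. \noteend
\end{note}

\section{Online learning via cascaded filtering}
\label{sec:online}

Let $N=\max\{n+q,20\}$ and $L=\ln N$. All constants in the method are
functions of $N$:
\begin{equation}
\begin{gathered}
R=\lceil(L/\ln L)^{1/3}\rceil,\qquad T=R^2,\qquad
G=N^{1/R},\qquad C=N^{1/(2T)},\\
s_r=\sqrt T\,C^{\,T-r}\quad(0\le r\le T),\qquad
a=1+2\sqrt L,\qquad \Lambda=6L,\qquad \epsilon=N^{-2}.
\end{gathered}
\end{equation}
Note that $a\le N/4$, $\Lambda\le N$, $s_0^2\ge N$ and
$\sum_{r\ge1}s_r^{-2}\le1$. A standard Gaussian variable $Z$ satisfies
\begin{equation}
\Pr\{|Z|>a-1\}\le N^{-2},\qquad \E(|Z|-a)_+^2\le N^{-2}.
\label{eq:tails}
\end{equation}

\subsection{Building blocks}

\emph{Noisy copies.} At time $t$ we draw a vector from
$\mathcal N(\mbf0,\diag(s_1^2,\dots,s_T^2)-\theta_0\mbf1\mbf1^\top)$ and
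add $y_t$ to each of its entries. The covariance matrix is positive
semidefinite because $\theta_0\sum_{r\ge1}s_r^{-2}\le1$. This produces
$T$ streams
\begin{equation}
\y_r=\f+s_r\z_r,\qquad r=1,\dots,T,
\label{eq:copies}
\end{equation}
where the $\z_r\sim\mathcal N(\mbf0,\I)$ are independent of each other
and of $\f$.

\emph{Filters.} A \emph{filter} is a lower-triangular $n\times n$ matrix
$\M$ whose nonzero rows are orthonormal. Every filter satisfies
$\|\M\uu\|_t\le\|\uu\|_t$ for all $t$.

For $\vv\ne\mbf0$, the matrix $\Q(\vv)$ is defined by a recursion with a
scalar state $m$, initially zero. When it is applied to $\uu$, an entry
with $v_t=0$ passes unchanged. When $v_t\neq0$, we set
\begin{equation}
\begin{bmatrix}m\\ [\Q(\vv)\uu]_t\end{bmatrix}
:=\frac1{\|\vv\|_t}
\begin{bmatrix}\|\vv\|_{t-1}&v_t\\-v_t&\|\vv\|_{t-1}\end{bmatrix}
\begin{bmatrix}m\\u_t\end{bmatrix}.
\label{eq:givens}
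\end{equation}
The output consists of the normalized recursive residuals from
regressing $\uu$ on $\vv$.

\emph{Pieces and cells.} Given a vector and an interval of times, set to
zero all entries that lie outside the interval or have magnitude below
$\epsilon$. Cut what remains into consecutive nonzero \emph{pieces}
$\vv_1,\vv_2,\ldots\in\mathbb R^n$ with disjoint supports. Piece $i$
\emph{closes} at the first time its norm reaches $2^i\epsilon$, and it
includes that time. The last piece may remain open. The \emph{cell} of
the vector on the interval is the matrix $\prod_i\Q(\vv_i)$.

\begin{fact}\label{res:cell}
Let $\M$ be a filter, and let $\Hm$ be the cell of $\M\ps_j$ on an
interval, with pieces $\vv_i$. There are at most $\Lambda$ pieces. Both
$\Hm$ and $\Hm\M$ are filters, $\Hm\vv_i=\mbf0$ for every $i$, and
\begin{equation}
\|\Hm\uu\|^2=\|\uu\|^2-\sum_i\frac{(\vv_i^\top\uu)^2}{\|\vv_i\|^2},
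\qquad \sum_t(1-H_{tt}^2)\le\Lambda^2 .
\label{eq:cell}
\end{equation}
\end{fact}

\begin{proof}
See Appendix~\ref{app:cell}.
\end{proof}

\subsection{The cascade}

There are $T$ levels. Level $r$ receives a filter $\F_{r-1}$, a vector
$\mbf b_{r-1}$ that approximates $\F_{r-1}\f$, and a \emph{score}
$c_{r,j}(t)\in\{0,\dots,R\}$ for each feature. The scores are
nondecreasing in $t$. We start from $\F_0=\I$, $\mbf b_0=\mbf0$ and
$c_{1,j}\equiv0$. A pair $(j,c)$ is a \emph{segment} of level $r$ if the
interval
$$\mathcal I_{r,j,c}=\{t:c_{r,j}(t)=c\}$$
is nonempty.

Before any data arrive, we draw independent cutoffs $\alpha_r$ and
clocks $\omega_{r,j,c}$. Each cutoff is uniform on $[0,1/q]$. For $c<R$
the clock is exponential with rate $G^c$, while $\omega_{r,j,R}=0$. A
segment is \emph{selected} if $\omega_{r,j,c}\le\alpha_r$. Level $r$
performs three steps.

\begin{enumerate}[1)]
\item \emph{Filter.} Start from $\M=\F_{r-1}$. Visit the selected
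segments in increasing order of their clocks, breaking ties by $j$. For
each segment $(j,c)$, multiply $\M$ from the left by the cell of
$\M\ps_j$ on $\mathcal I_{r,j,c}$. Let $\Hm_r$ be the product of these
cells, and set
$$\A_r=\Hm_r\F_{r-1},\qquad \mbf o_r=\A_r\y_r .$$

\item \emph{Test.} For each unselected segment $(j,c)$, cut $\A_r\ps_j$
into pieces on $\mathcal I_{r,j,c}$. A closed piece $\vv$ is
\emph{quiet} if
\begin{equation}
|\vv^\top(\mbf o_r-\Hm_r\mbf b_{r-1})|\le as_r\|\vv\| .
\label{eq:test}
\end{equation}
The segment is \emph{flagged} at the first time that a piece closes
without being quiet. From that time, inclusive, to the end of
$\mathcal I_{r,j,c}$, set $c_{r+1,j}(t)=c+1$. In all other cases set
$c_{r+1,j}(t)=c_{r,j}(t)$. The new scores are again nondecreasing.

\item \emph{Forecast.} Let $\phi_{tj}=[\A_r\ps_j]_t$, and let $\eta$
range over the numbers $\pm2^i$, $i\in\mathbb Z$, with
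$N^{-2}\le2^i\le N^2$. Starting from $Y_{j,\eta}(0)=1$, compute
\begin{equation}
\begin{aligned}
p_{r,t}&=s_r\avg_{j,\eta}\;Y_{j,\eta}(t-1)\tanh(\eta\phi_{tj}),
\qquad \sigma_t=\sign(o_{r,t}-p_{r,t}),\\
Y_{j,\eta}(t)&=Y_{j,\eta}(t-1)\bigl(1+\sigma_t\tanh(\eta\phi_{tj})\bigr).
\end{aligned}
\label{eq:forecast}
\end{equation}
Row $t$ is \emph{deleted} if $|o_{r,t}-p_{r,t}|>as_r$. Obtain $\F_r$ and
$\mbf b_r$ from $\A_r$ and $\mbf p_r$ by setting the deleted rows to
zero.
\end{enumerate}

All three steps are causal. More precisely, given the clocks and
cutoffs:
\begin{equation}
\parbox{0.84\textwidth}{The scores of level $r$ up to time $t$, and the
first $t$ rows of $\A_r$ and $\Hm_r\mbf b_{r-1}$, are functions of
$\x_1,\dots,\x_t$ and of the first $t$ entries of
$\mbf o_1,\dots,\mbf o_{r-1}$.}
\label{eq:causal}
\end{equation}

Row $t$ of $\A_T$ may thus depend on $y_t$. To predict, we compute a
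\emph{provisional} row $(A'_{t1},\dots,A'_{tt})$ and forecast $p'_t$ of
level $T$. We do so by supposing that no score changes between times
$t-1$ and $t$, and that no level deletes row $t$. Scores at time $0$ are
zero. The prediction is
\begin{equation}
\boxed{\what y_t=\left[\frac{p'_t-\sum_{i<t}A'_{ti}\,y_{T,i}}{A'_{tt}}\right]_a,}
\label{eq:predictor}
\end{equation}
where $[\,\cdot\,]_a$ denotes clipping to $[-a,a]$. If $A'_{tt}=0$ we set
$\what y_t=0$. Algorithm~\ref{alg} gives the order of operations. No
$n\times n$ matrix is formed, since each cell is applied through
\eqref{eq:givens}.

\begin{algorithm}
\caption{: Online learning via cascaded filtering}\label{alg}
\begin{algorithmic}[1]
\State Input: $\x_t$
\State Make a provisional pass through the cascade, leaving all states unchanged
\State Output: $\what y_t$ from \eqref{eq:predictor}
\State Input: $y_t$; form entry $t$ of the copies \eqref{eq:copies}
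\For{$r=1,\dots,T$}
\State Apply \eqref{eq:givens} for the selected segments that contain $t$
\State Apply \eqref{eq:test} to the pieces that close, and set the scores $c_{r+1,j}(t)$
\State Update \eqref{eq:forecast} and delete row $t$ if required
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{note}
The ingredients have known origins. Recursion \eqref{eq:givens} is the
rotation used in recursive least-squares arrays \cite{McWhirter}.
Sampling by weight and multiplying the weights of violators is
Clarkson's scheme \cite{Clarkson}. Spans of randomly chosen columns also
appear in \cite{CMS}. The splitting \eqref{eq:copies} is Gaussian data
fission \cite{Leiner}, and adding noise to permit adaptive reuse of data
follows \cite{Dwork}. The forecast \eqref{eq:forecast} is a coin-betting
learner of the type in \cite{OP,KKW}. What we add is the causal cascade
with time-dependent scores, and its analysis. \noteend
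\end{note}

\subsection{Properties of the resulting predictor}

Let
\begin{equation}
B_N=\exp\bigl\{c_0(\ln N)^{2/3}(\ln\ln N)^{1/3}\bigr\}=N^{o(1)},
\end{equation}
where $c_0$ is a sufficiently large absolute constant.

\begin{fact}\label{res:main}
In the Gaussian model, for all features, input sequences and variances,
the predictor \eqref{eq:predictor} satisfies
\begin{equation}
\boxed{\risk_n\;\le\;B_N(1+d)\;\le\;B_N\bigl(1+\risk_n^\star/\theta_0\bigr).}
\end{equation}
\end{fact}

\begin{fact}\label{res:sparse}
In the sparse model, for all features, input sequences and supports, the
same predictor satisfies
\begin{equation}
\risk_n\le B_N(1+\kappa k).
\end{equation}
\end{fact}

\begin{proof}
See Appendices~\ref{app:features}--\ref{app:regret} for both results.
\end{proof}

The proof has three parts. First, suppose that a relevant feature stands
out much more above the noise at level $r$ than it did at the earlier
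levels. Then those levels cannot have determined its weight accurately,
so it is likely to be flagged. A feature with score $R$ is removed by a
cell, and so the relevant features stay small at every level. Second,
when the relevant features are small, the forecast is accurate. Third,
when the forecast is accurate, few segments are flagged at the next
level, and few cells are needed. Each cell contributes a
polylogarithmic amount to the regret.

\begin{note}
Let $q$ be polynomial in $n$. If at most $k$ variances are nonzero,
Results~\ref{res:oracle} and~\ref{res:main} give regret $kn^{o(1)}$. If
the $i$th largest variance is at most $i^{-\nu}$ for a fixed $\nu>1$,
they give regret $n^{1/\nu+o(1)}$, wherever the large variances are
located. To our knowledge, no earlier polynomial-time predictor was
known to reach regret $n^{1/2-\delta}$, for a fixed $\delta>0$, on all
input sequences. This is so even for $k=\log n$ and $q=n$. \noteend
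\end{note}

\begin{fact}\label{res:cost}
Algorithm~\ref{alg} uses $\mathcal O(q(q+L)L)$ operations per sample and
stores as many numbers. Here arithmetic, elementary functions and scalar
random draws have unit cost.
\end{fact}

\begin{proof}
At any time, each level has at most $q$ cells in use, and each of them
has one current piece. A cell is applied to the $q$ features, to at most
$T$ copies and to $\mbf b_{r-1}$, with one state for each. A test needs
two running sums, and \eqref{eq:forecast} needs $\mathcal O(qL)$
variables per level. In the provisional pass, $A'_{tt}$ is the product of
the diagonal entries of the cells. The sum in \eqref{eq:predictor} is
obtained by feeding zero in place of $y_{T,t}$. Finally,
$T=\mathcal O(L)$.
\end{proof}

\begin{note}\label{rem:ext}
Three of the assumptions are made only for convenience.

\emph{Horizon.} By causality, the bounds hold for every prefix of the
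data: set the later rows of $\Ps$ to zero. If $n$ is unknown, restart at
powers of two. This costs a logarithmic factor, since by interlacing a
principal submatrix of $\K$ has effective dimension at most $d$.

\emph{Mean.} For an unknown constant mean in $[-1,1]$, take
$\F_0=\Q(\mbf1)$ and clip at $a+1$. Every filter then removes the mean,
and \eqref{eq:gamma} increases by at most $\Lambda$.

\emph{Noise variance.} If $\theta_0\le1$ is unknown, add standard
Gaussian noise to the outputs and divide by $\sqrt2$. The new noise
variance $V$ lies in $[1/2,1]$. Run the method for $n+1$ equally spaced
values in this interval. One of them satisfies $V\le V'\le V(1+1/n)$.
The true noise density is then at most $(V'/V)^{n/2}\le\sqrt e$ times
the assumed one, so that run obeys the bounds up to a constant factor.
Exponential weighting of the runs \cite[ch.~3]{CBL}, with outputs clipped
at $2a$, adds $\mathcal O(L^2)$ to the regret. The computational cost is
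multiplied by $n+1$. \noteend
\end{note}

\section{Conclusions}

We have shown that the risk of the optimal linear combiner can be
attained online, up to a subpolynomial factor, without knowing the
variances of the features. The guarantee holds for every input sequence.
The computational cost is of the same order as that of online covariance
fitting, up to logarithmic factors.

The result is theoretical. The factor $B_N$ is large at practical sample
sizes, and we report no experiments. The proof uses Gaussian noise, and
it does not cover inputs that depend on past outputs. We leave open
whether $B_N$ can be replaced by a power of $\ln N$.

\appendix

\section{Properties of a cell}
\label{app:cell}

The matrix in \eqref{eq:givens} is a rotation. By induction, once
$\|\vv\|_t>0$ the state at time $t$ equals
$\sum_{i\le t}v_iu_i/\|\vv\|_t$. Conservation of squared norm gives
$$\|\Q(\vv)\uu\|^2=\|\uu\|^2-(\vv^\top\uu)^2/\|\vv\|^2 .$$
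Thus $\Q^\top\Q$ is the projector onto the orthogonal complement of
$\vv$, and $\Q\Q^\top$ is a projector of rank $n-1$. If $t_0$ is the
first time in the support of $\vv$, row $t_0$ of $\Q$ vanishes. Hence
$\Q\Q^\top=\I-\mbf e_{t_0}\mbf e_{t_0}^\top$.

The matrix $\Q(\vv)$ reads and changes only the coordinates in the
support of $\vv$. The pieces have disjoint supports, so $\Hm$ is a
filter, the identity in \eqref{eq:cell} holds, and $\Hm\vv_i=\mbf0$. The
supports lie among the nonzero rows of $\M$. Therefore
$\Hm\M\M^\top\Hm^\top$ is diagonal with entries in $\{0,1\}$, and
$\Hm\M$ is a filter.

If piece $i$ closes, then $2^i\epsilon\le\|\M\ps_j\|\le\sqrt N$. There
are consequently at most $1+2.5\log_2N\le\Lambda$ pieces. The first
nonzero entry of a piece has magnitude at least $\epsilon$, so
$$\sum_t(1-Q_{tt}^2)=\sum_{t:\,v_t\neq0}\frac{v_t^2}{\|\vv\|_t^2}
\le1+\ln\frac{\|\vv\|^2}{\epsilon^2}\le1+5L\le\Lambda .$$
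Summing over the pieces completes the proof. Deleting rows also
preserves the filter property, so all $\A_r$ and $\F_r$ are filters.

\section{Size of the filtered features}
\label{app:features}

The cascade is defined for any vector $\f$. The following lemma
requires randomness in only one direction. Set
$B_0=(3+6a\Lambda)^TC^R$.

\begin{lemma}\label{lem:line}
Fix $j$, a number $0<\beta\le N$ and vectors $\f_0,\h$ such that
$\beta\|\ps_j\|\le s_0$ and $\|\h-\beta\ps_j\|\le1$. If $\f=\f_0+g\h$
with $g\sim\mathcal N(0,1)$, then
$$\beta\,\E\|\A_r\ps_j\|\le B_0s_r,\qquad r=1,\dots,T .$$
\end{lemma}

\begin{proof}
Put $\A_0=\I$ and
$$\nu_r(t)=\|\A_r\ps_j\|_t,\qquad
J_r(t)=1+\beta\sum_{l=1}^r\frac{\nu_l(t)}{s_l}.$$
Both are nondecreasing in $t$, and $\nu_r(t)\le\nu_{r-1}(t)$. Let
$\tau_{r,c}$ be the last time at which $c_{r,j}(t)\le c$, or zero if
there is none. Then $\tau_{r,-1}=0$, $\tau_{r,R}=n$ and
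$$\tau_{r,c-1}\le\tau_{r+1,c}\le\tau_{r,c}.$$
We derive a recursion for $X_{r,c}=\E J_r(\tau_{r+1,c})$, starting from
$X_{0,c}=1$.

\emph{Step 1: a pathwise bound.} We claim that
\begin{equation}
\nu_r(\tau_{r+1,c})\le\nu_{r-1}(\tau_{r,c-1})+\epsilon(\sqrt n+2)
+3\sum_{\vv_i\text{ quiet}}\|\vv_i\| .
\label{eq:pathwise}
\end{equation}
The sum is over the quiet pieces of $(j,c)$ at level $r$. It is empty
unless $(j,c)$ is an unselected segment.

If $\mathcal I_{r,j,c}$ is empty, then $\tau_{r+1,c}=\tau_{r,c-1}$ and
the claim is immediate.

If $(j,c)$ is selected, consider column $j$ as it enters its own cell.
Up to time $\tau_{r,c}$ it is the sum of three parts: the entries before
the interval, the entries in the interval of magnitude below $\epsilon$,
and the pieces. The first two parts have norms at most
$\nu_{r-1}(\tau_{r,c-1})$ and $\epsilon\sqrt n$. The cell removes the
third part. No cell increases $\|\cdot\|_t$, so the claim holds.

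If $(j,c)$ is not selected, decompose $\A_r\ps_j$ in the same way up to
time $\tau_{r+1,c}$. Suppose that $i$ pieces have closed by that time.
They are all quiet, since the score has not been raised. The part of the
next piece seen by then has norm below $2^{i+1}\epsilon$. This is at most
$2\|\vv_i\|$ if $i\ge1$, and equals $2\epsilon$ if $i=0$. This proves
\eqref{eq:pathwise}.

\emph{Step 2: large pieces are rarely quiet.} Fix $r$. Let $\mathcal G_t$
be generated by all clocks and cutoffs and by the first $t$ entries of
$\mbf o_1,\dots,\mbf o_{r-1}$. Reveal these entries level by level. By
\eqref{eq:causal}, the first $t$ rows of $\A_l$ are known before level
$l$ is revealed. Their nonzero rows are orthonormal, and $\z_l$ is
independent of $g$ and of everything revealed earlier. The likelihood of
$g$ is therefore proportional to
$$\prod_{l<r}\exp\bigl\{-\|\mbf o_l-\A_l\f_0-g\A_l\h\|_t^2/(2s_l^2)\bigr\}.$$
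Hence, given $\mathcal G_t$, the variable $g$ is Gaussian with precision
$$1+\sum_{l<r}\frac{\|\A_l\h\|_t^2}{s_l^2}
\le1+2\sum_{l<r}\frac{\beta^2\nu_l(t)^2+1}{s_l^2}\le3J_{r-1}(t)^2 .$$

Consider the event that $(j,c)$ is unselected and its $i$th piece $\vv_i$
closes at time $t$. By \eqref{eq:causal}, this event belongs to
$\mathcal G_t$, and $\vv_i$ is $\mathcal G_t$-measurable on it. The unit
vector $\uu=\vv_i/\|\vv_i\|$ satisfies
$$\uu^\top\A_r\ps_j=\|\vv_i\|,\qquad \|\A_r^\top\uu\|=1,\qquad
\uu^\top\A_r\h\ge\beta\|\vv_i\|-1 .$$
The noise $\z_r$ is independent of $(g,\mathcal G_t)$. Thus
$\uu^\top(\mbf o_r-\Hm_r\mbf b_{r-1})$ is conditionally Gaussian, with
variance at least
$$\frac{(\beta\|\vv_i\|-1)_+^2}{3J_{r-1}(t)^2}+s_r^2
\ge\frac{\beta^2\|\vv_i\|^2}{6J_{r-1}(t)^2}.$$
Whatever its mean, and since $6<2\pi$, it lies in $[-as_r,as_r]$ with
conditional probability at most $2as_rJ_{r-1}(t)/(\beta\|\vv_i\|)$. On
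the event in question, $t\le\tau_{r,c}$. These events are disjoint for
different $t$, so summing over $t$ gives
\begin{equation}
\E\Bigl[\frac{\beta\|\vv_i\|}{s_r}\,1\{\vv_i\text{ quiet}\}\Bigr]
\le2a\,\E J_{r-1}(\tau_{r,c})=2aX_{r-1,c}.
\label{eq:quiet}
\end{equation}

\emph{Step 3: the recursion.} We have
$$J_r(\tau_{r+1,c})\le J_{r-1}(\tau_{r,c})+\beta\nu_r(\tau_{r+1,c})/s_r .$$
Insert \eqref{eq:pathwise} and bound its three terms in turn. The first
vanishes when $c=0$. When $c\ge1$, it contributes at most
$CJ_{r-1}(\tau_{r,c-1})$, because $s_{r-1}=Cs_r$. For $r=1$ this uses
$\beta\|\ps_j\|\le s_0$. The second term contributes at most
$(\sqrt N+2)/N\le1\le X_{r-1,c}$. By \eqref{eq:quiet}, the third
contributes at most $6a\Lambda X_{r-1,c}$ in expectation. Therefore
$$X_{r,c}\le(2+6a\Lambda)X_{r-1,c}+C\,1\{c\ge1\}\,X_{r-1,c-1}.$$
Induction on $r$ gives $X_{r,c}\le(3+6a\Lambda)^rC^c$. The lemma follows
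by taking $c=R$, since $\tau_{r+1,R}=n$.
\end{proof}

From now on, let $\bar d=1+d$ in the Gaussian model and
$\bar d=1+\kappa k$ in the sparse model.

\begin{lemma}\label{lem:comp}
In either model there is a vector $\bar\w$, depending only on $\w$, such
that $|\bar w_j|\le a$ and $\E\|\f-\Ps\bar\w\|^2\le4\bar d$, and such
that for $r=1,\dots,T$,
$$W_r\triangleq\sum_j|\bar w_j|\,\bigl(\|\A_r\ps_j\|+\epsilon\bigr)
\qquad\text{satisfies}\qquad \E W_r\lesssim aB_0s_r\bar d .$$
\end{lemma}

\begin{proof}
\emph{Sparse model.} Take $\bar\w=\w$. Fix an active $j$ and condition on
the other weights. The conditional density of $w_j$ is at most
$\kappa\sqrt{2\pi e}\le5\kappa$ times the density of
$\mathcal N(0,\beta_j^2)$. Lemma~\ref{lem:line}, with $\beta=\beta_j$ and
$\h=\beta_j\ps_j$, gives $\beta_j\E\|\A_r\ps_j\|\le5\kappa B_0s_r$. Now
sum over $j$, using $|w_j|\le\beta_j$.

\emph{Gaussian model.} Fix $j$ with $\ps_j\ne\mbf0$, and let
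$$\uu=(\K+\I)^{-1}\ps_j,\qquad \beta=\min\{\lambda_j^{-1/2},N\},\qquad
\h=\beta\K\uu .$$
Then $\lambda_j=\uu^\top\K\uu+\|\uu\|^2$. It follows that
$\|\h-\beta\ps_j\|=\beta\|\uu\|\le1$ and, by the Cauchy--Schwarz
inequality, that $\h\h^\top\preceq\K$. Also
$\beta^2\|\ps_j\|^2\le1+\tr\K\le s_0^2$.

The vector $\f$ has the same law as $\f_0+g\h$, where
$\f_0\sim\mathcal N(\mbf0,\K-\h\h^\top)$ is independent of $g$. The
cascade depends on $\w$ only through $\f$. Applying Lemma~\ref{lem:line}
conditionally on $\f_0$ yields
\begin{equation}
\E\|\A_r\ps_j\|\le B_0s_r\bigl(\sqrt{\lambda_j}+1/N\bigr).
\label{eq:capon}
\end{equation}

Let $\tilde w_j=\theta_j\ps_j^\top(\K+\I)^{-1}\f$. This is a centered
Gaussian variable with standard deviation at most
$\theta_j\sqrt{\lambda_j}\le1$. Let $\bar w_j$ be $\tilde w_j$ clipped at
$\pm a\theta_j\sqrt{\lambda_j}$. Then \eqref{eq:capon} gives
$\E W_r\le aB_0s_r(d+2)$.

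Finally, $\f-\Ps\tilde\w=(\K+\I)^{-1}\f$ has mean squared norm at most
$d$. By \eqref{eq:tails} and the inequalities of Minkowski and
Cauchy--Schwarz,
$$\E\|\Ps(\tilde\w-\bar\w)\|^2
\le N^{-2}\Bigl(\sum_j\theta_j\sqrt{\lambda_j}\,\|\ps_j\|\Bigr)^2
\le N^{-2}d\tr\K\le d .$$
Hence $\E\|\f-\Ps\bar\w\|^2\le4d$.
\end{proof}

\section{Accuracy of the forecasts}
\label{app:forecast}

Let $\mbs\delta_r=(\A_r\f-\mbf p_r)/s_r$ and $\ell(x)=\min\{x^2,|x|\}$.
Define
$$\mathcal E=1+\max_{1\le r\le T}\;\E\sum_t\ell(\delta_{r,t}).$$

\begin{lemma}\label{lem:forecast}
We have $\mathcal E\lesssim a\Lambda B_0\bar d$. Each level deletes at
most $\mathcal E$ rows in expectation, and
\begin{equation}
\E\|\F_r\f-\mbf b_r\|^2\le(a+1)s_r^2\,\mathcal E,\qquad r=0,\dots,T .
\label{eq:residual}
\end{equation}
\end{lemma}

\begin{proof}
Fix $r\ge1$, and let $\bar Y$ be the average of the numbers
$Y_{j,\eta}(n)$. There are at most $N^3$ of them. Summing
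\eqref{eq:forecast} over time gives
$\sum_t\sigma_tp_{r,t}=s_r(\bar Y-1)$.

For $\sigma\in\{-1,0,1\}$ we have
$1+\sigma\tanh x\ge e^{\sigma x}/\cosh x\ge e^{\sigma x-x^2/2}$.
Therefore
$$\eta\sum_t\sigma_t\phi_{tj}\le\ln(N^3\bar Y)+\tfrac12\eta^2\|\A_r\ps_j\|^2 .$$
The grid contains an $\eta$ of either sign with
$1/2\le|\eta|(\|\A_r\ps_j\|+\epsilon)\le1$. Choosing the sign of the sum
gives
$$\Bigl|\sum_t\sigma_t\phi_{tj}\Bigr|
\le2\bigl(\|\A_r\ps_j\|+\epsilon\bigr)\ln(eN^3\bar Y).$$
Put $\mbf e=\A_r(\f-\Ps\bar\w)/s_r$, so that
$\mbs\delta_r-\mbf e=(\A_r\Ps\bar\w-\mbf p_r)/s_r$. Then
\begin{equation}
\sum_t\sigma_t(\delta_{r,t}-e_t)
\le\frac{2W_r}{s_r}\ln(eN^3\bar Y)-\bar Y+1
\le\frac{2\Lambda W_r}{s_r}+1 .
\label{eq:betting}
\end{equation}
The last step maximizes over $\bar Y>0$ and uses
$2W_r/s_r\le2aq(\sqrt n+1)\le N^3$.

Now condition on $\w$, the clocks and cutoffs, and
$\z_1,\dots,\z_{r-1}$. This fixes $\A_r$ and $\mbf e$. On a zero row of
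$\A_r$, all of $o_{r,t},p_{r,t},\delta_{r,t},e_t$ vanish. On the other
rows, the entries $Z_t$ of $\A_r\z_r$ are independent standard Gaussian
variables, $\delta_{r,t}$ depends only on the earlier ones, and
$$o_{r,t}-p_{r,t}=s_r(\delta_{r,t}+Z_t).$$

The conditional mean of $\sigma_t$ given the past is thus
$\mu(\delta_{r,t})$, where $\mu(x)=\E\sign(x+Z)$. The function $\mu$ is
odd. On $[0,\infty)$ it is increasing and concave, with $\mu(1)>2/3$ and
$\mu(x)\le\min\{1,x\}$. Hence $x\mu(x)\ge\frac23\ell(x)$ and
$\mu(x)^2\le\ell(x)$. It follows that, for all real $x$ and $x'$,
$$\mu(x)(x-x')\ge\tfrac13\ell(x)-\tfrac34x'^{\,2} .$$
Taking expectations in \eqref{eq:betting} and using
Lemma~\ref{lem:comp} proves the bound on $\mathcal E$.

A deleted row has $|\delta_{r,t}|>1$ or $|Z_t|>a-1$. The expected number
of such rows is at most $\E\sum_t\ell(\delta_{r,t})+nN^{-2}\le\mathcal E$.
A retained row has $|\delta_{r,t}|\le a+|Z_t|$. For fixed $x$, this gives
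$$\E\bigl[x^2\,1\{|x+Z|\le a\}\bigr]\le\min\{x^2,(a+1)|x|\}\le(a+1)\ell(x),$$
which proves \eqref{eq:residual} for $r\ge1$. For $r=0$, use
$\E\|\f\|^2\le n\le s_0^2$.
\end{proof}

\section{Number of cells}
\label{app:count}

\begin{lemma}\label{lem:count}
The total number $S$ of selected segments, over all levels, satisfies
$$\E S\le2^{T+1}(a+1)GC^2\mathcal E .$$
\end{lemma}

\begin{proof}
Let $\Phi_r=q^{-1}\sum G^c$, where the sum is over the segments $(j,c)$
of level $r$. Then $\Phi_1=1$. Condition on $\f$ and on levels
$1,\dots,r-1$ over the whole horizon. This fixes the segments of level
$r$, the filter $\F_{r-1}$, and $\mbs\rho=\F_{r-1}\f-\mbf b_{r-1}$. It
leaves the law of the clocks, the cutoff and the noise of level $r$
unchanged.

A segment is selected with probability at most $G^c/q$. For $c=R$ this
holds because $G^R\ge q$. Hence $\E S\le\sum_{r=1}^T\E\Phi_r$.

Let $\Hm(\alpha)$ be the product of cells that level $r$ would use with
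cutoff $\alpha$. For a segment that is unselected at this cutoff, put
$$\Delta_{j,c}(\alpha)=\sum_i
\frac{(\vv_i^\top\Hm(\alpha)\mbs\rho)^2}{\|\vv_i\|^2},$$
where the $\vv_i$ are the pieces of $\Hm(\alpha)\F_{r-1}\ps_j$ on
$\mathcal I_{r,j,c}$. Put $\Delta_{j,c}(\alpha)=0$ for a selected segment.

The clocks are independent and exponential. As $\alpha$ increases, the
ordered list of selected segments is therefore a finite Markov jump
process, in which an unselected segment $(j,c)$ is appended at rate
$G^c$. By \eqref{eq:cell}, appending it lowers
$\|\Hm(\alpha)\mbs\rho\|^2$ by exactly $\Delta_{j,c}(\alpha)$. Thus
$$-\frac{d}{d\alpha}\E\|\Hm(\alpha)\mbs\rho\|^2
=\E\sum_{j,c}G^c\Delta_{j,c}(\alpha).$$
Integrating over $[0,1/q]$, on which $\alpha_r$ is uniform, gives
\begin{equation}
\frac1q\,\E\sum_{j,c}G^c\Delta_{j,c}(\alpha_r)\le\|\mbs\rho\|^2 .
\label{eq:bessel}
\end{equation}

The vector tested in \eqref{eq:test} equals $\Hm_r\mbs\rho+s_r\A_r\z_r$.
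A flagged segment therefore has $\Delta_{j,c}(\alpha_r)>s_r^2$, or else
it has a piece with $|\vv_i^\top\A_r\z_r|>(a-1)\|\vv_i\|$. The pieces and
$\A_r$ are independent of $\z_r$. So the second alternative has
probability at most $\Lambda N^{-2}\le1/G$.

If $(j,c)$ is a segment of level $r+1$, then either it is a segment of
level $r$, or $(j,c-1)$ was flagged at level $r$. Hence
$\Phi_{r+1}\le\Phi_r+(G/q)\sum_{\text{flagged}}G^c$. Combining Markov's
inequality with \eqref{eq:bessel} and \eqref{eq:residual}, we obtain
$$\E\Phi_{r+1}\le2\E\Phi_r+G\,\E\|\mbs\rho\|^2/s_r^2
\le2\E\Phi_r+(a+1)GC^2\mathcal E .$$
Thus $\E\Phi_r\le2^r(a+1)GC^2\mathcal E$. Summing over $r$ completes the
proof.
\end{proof}

\section{Regret bounds}
\label{app:regret}

Let $S'$ be the total number of deletions, so that
$\E S'\le T\mathcal E$. Let $\gamma_t=[\A_T]_{tt}$. This number vanishes
if row $t$ was deleted at a level before $T$. Otherwise it is the product
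of the $t$th diagonal entries of all cells, each of which lies in
$[0,1]$. By \eqref{eq:cell},
\begin{equation}
\Gamma\triangleq\sum_t(1-\gamma_t^2)\le\Lambda^2S+S' .
\label{eq:gamma}
\end{equation}

Call a time $t\ge2$ \emph{regular} if $\gamma_t^2\ge1/2$, no level deletes
row $t$, and no selected segment begins at $t$ or ends at $t-1$. At most
$1+2\Gamma+S'+2S$ times are not regular. At each of them,
$|\what y_t-[f_t]_a|^2\le4a^2$.

At a regular time, the same cells act on row $t$ in the provisional pass
and in the actual pass. The provisional row and forecast are therefore
the actual ones. The fraction in \eqref{eq:predictor} then equals
$$f_t-\frac{s_T(\delta_{T,t}+\zeta_t)}{\gamma_t},\qquad
\zeta_t\triangleq\sum_{i<t}[\A_T]_{ti}\,z_{T,i}.$$
Clipping does not increase distances, and $s_T^2=T$. Hence
$$|\what y_t-[f_t]_a|^2
\le\min\bigl\{4a^2,\;4T(\delta_{T,t}^2+\zeta_t^2)\bigr\}
\le4(a^2+T)\,\ell(\delta_{T,t})+4T\zeta_t^2 .$$

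The filter $\A_T$ is independent of $\z_T$, and its rows have norm at
most one. Thus $\sum_t\E\zeta_t^2\le\E\Gamma$. In both models,
$\E|f_t-[f_t]_a|^2\le N^{-2}$, by \eqref{eq:tails} or by $|f_t|\le1$.
Summing over all times gives
$$\risk_n\lesssim(a^2+T)\bigl(\Lambda^2\E S+T\mathcal E\bigr).$$

Lemmas~\ref{lem:forecast} and~\ref{lem:count} now yield
$$\risk_n\le L^{\mathcal O(T)}\,G\,C^{R+2}\,\bar d
\le\exp\Bigl\{\mathcal O(R^2\ln L)+\frac{5L}{2R}\Bigr\}\,\bar d .$$
By the choice of $R$, both terms in the exponent are
$\mathcal O(L^{2/3}(\ln L)^{1/3})$. Hence $\risk_n\le B_N\bar d$. This
proves Result~\ref{res:sparse} and, together with
Result~\ref{res:oracle}, Result~\ref{res:main}. \qed

\end{document}
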